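# Convergence orders of the Gauss-Newton-Kurchatov method with coordinatewise divided differences for zero residual problems

Claude

*Autonomous unpublished manuscript*

We study the Gauss-Newton-Kurchatov method for least squares problems with residual $F+G$, when the divided difference of $G$ is computed by the usual coordinatewise formula. The solution is assumed to have zero residual and a Jacobian of full column rank, and $F,G$ are $C^3$ near it. We prove that the order is at least a number $p(G)$ determined by the mixed second derivatives of $G$. Its possible values are the terms of a sequence $2,\ 1.6956\ldots,\ \ldots$ and its limit $(1+\sqrt5)/2$. For analytic data, generic $F$ and almost every starting pair near the solution, $p(G)$ is the exact order. For generic analytic problems the order is thus $2$ for one unknown, $1.6956\ldots$ for two, and the golden ratio for three or more.

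*Key words and phrases:* Gauss-Newton-Kurchatov method, divided difference, convergence order, anticommutative algebra, plurisubharmonic function.

2020 *Mathematics Subject Classification:* 65H10, 49M15, 32U05.

## Introduction

Consider the least squares problem with a decomposed residual

$$\min_{x\in D}\tfrac12\|F(x)+G(x)\|^2,\qquad F,G:D\subseteq\mathbb R^n\to\mathbb R^m,\quad m\ge n. \tag{1}$$

Here the derivative of $F$ is available, while only values of $G$ are used. Shakhno [10] combined the Gauss-Newton method with that of Kurchatov [9] in the iteration

$$A_k=F'(x_k)+G(2x_k-x_{k-1},x_{k-1}),\qquad x_{k+1}=x_k-A_k^+\big(F(x_k)+G(x_k)\big), \tag{2}$$

where $A^+=(A^TA)^{-1}A^T$ and $G(x,y)$ is a first-order divided difference. Argyros and Shakhno [1] and Shakhno and Yarmola [11] obtain order two for zero residual problems. Their proofs rest on the estimate

$$\|G(2x-y,y)-G(x,x)\|=O(\|x-y\|^2), \tag{3}$$

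which they derive from hypotheses on second-order divided differences.

In computations, the $j$-th column of $G(x,y)$ is usually taken to be

$$\frac{G(x^{(1)},\dots,x^{(j)},y^{(j+1)},\dots,y^{(n)})-G(x^{(1)},\dots,x^{(j-1)},y^{(j)},\dots,y^{(n)})}{x^{(j)}-y^{(j)}}, \tag{4}$$

with the partial derivative in its place if $x^{(j)}=y^{(j)}$. This matrix violates (3) as soon as $G$ has a nonzero mixed second derivative. Its first-order defect was studied by Grau-Sánchez, Noguera and Amat [5]. They gave examples where it lowers the orders of two Ostrowski-type methods, and removed it by a symmetrization that doubles the number of evaluations. Kurchatov-type methods for systems, and the role of symmetric divided differences, are considered further in [3, 6].

We ask: *given the part $G$ that is treated by differences, what is the order of the method* (2), (4)*?* The usual estimate for secant-type methods (cf. [2]) gives only the lower bound $\varphi=(1+\sqrt5)/2$. We know of no earlier determination of the true order.

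The defect of (4) is skew-symmetric, so it vanishes on parallel errors. It defines an anticommutative multiplication on $\mathbb R^n$, and the order depends on how quickly repeated products die out. This leads to infinitely many orders between $\varphi$ and $2$. Theorem 3 gives the order for every analytic $G$ and generic analytic $F$, at a zero residual solution of full rank. Theorems 1 and 2 give explicit tests for an individual problem.

To obtain lower bounds on the error for almost all starting pairs, we use a potential of the kind familiar in holomorphic dynamics [7, 12]. For the scalar secant method such a potential was studied by Freeman [4].

## 1 Local convergence analysis

Throughout, the divided difference is (4), $R=F+G$, and we assume:

**(H)** *$F$ and $G$ are $C^3$ near $x^*$, $R(x^*)=0$, and $A_*=R'(x^*)$ has rank $n$.*

Kinks of $G$ away from $x^*$ are allowed. The problem is called *analytic* if $F$ and $G$ are real-analytic near $x^*$. We take $x^*=0$, write $e_k=x_k-x^*$ and use Euclidean norms. The letter $C$ denotes positive constants that may change from line to line.

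The method has *order at least $t$* if, for all $x_{-1},x_0$ in some neighbourhood of $x^*$, it is well defined and $\|e_k\|\le C\exp(-ct^k)$ with $c>0$. It has *exact order $t$* if, in addition, almost every such pair satisfies $\|e_k\|\ge\exp(-C't^k)$ for some $C'$ depending on the pair. For $t<2$ we shall also prove that

$$t^{-k}\ln\|e_k\|\ \text{ has a finite negative limit for almost every such pair.} \tag{5}$$

In particular, (5) gives $\ln\|e_{k+1}\|/\ln\|e_k\|\to t$.

Put $g_{ij}=\partial_i\partial_jG(x^*)\in\mathbb R^m$ and

$$S(u,v)=\sum_{i<j}g_{ij}\big(u^{(j)}v^{(i)}-u^{(i)}v^{(j)}\big),\qquad K=A_*^+S,\qquad Q(v)=\tfrac12A_*^+R''(x^*)(v,v).$$

For a subspace $V$, the symbols $S(V,V)$, $S(V,u)$ and $K(V,V)$ denote linear spans of values. Let

$$r=\dim\operatorname{span}\{g_{ij}:i<j\}.$$

We say that $G$ *has a triangle* if $S(u,v)$, $S(v,w)$, $S(w,u)$ are linearly independent for some $u,v,w$.

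Define

$$\psi_0(t)=\frac2t,\qquad \psi_{i+1}(t)=\frac1t+\frac{\psi_i(t)}{t^2}.$$

Each $\psi_i$ is decreasing in $t$. For $t>\sqrt2$ we have $\psi_i(t)-\psi_{i+1}(t)=t^{-2i-1}(1-2t^{-2})>0$ and $\psi_i(t)\to t/(t^2-1)$. Hence the positive roots $t_d$ of $\psi_d(t)=1$ decrease strictly to $\varphi$. They satisfy

$$t^{2d+1}=t^{2d}+t^{2d-2}+\dots+t^2+2,$$

so that $t_0=2$, $t_1\approx1.6956$, $t_2\approx1.6439$ and $t_3\approx1.6276$. Finally, put

$$p(G)=\begin{cases}\varphi,&\text{if $G$ has a triangle},\\ t_r,&\text{otherwise}.\end{cases}$$

We begin with four lemmas. Write (2) as $e_{k+1}=\Phi(e_{k-1},e_k)$.

**Lemma 1.** *Near the origin,*

$$\Phi(u,v)=K(u,v)+Q(v)+O\big(\|v\|(\|u\|^2+\|v\|^2)\big). \tag{6}$$

*For an analytic problem, $\Phi$ extends holomorphically and* (6) *holds for complex $u,v$.*

*Proof.* Column (4) is the mean of $\partial_jG$ over a segment in the $j$-th direction. Hence the $j$-th column of $G(v+h,v-h)$ equals

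$$\partial_jG(0)+\sum_i g_{ij}v^{(i)}+\sum_{i<j}g_{ij}h^{(i)}-\sum_{i>j}g_{ij}h^{(i)}+O(\|v\|^2+\|h\|^2).$$

With $h=v-u$, the matrix $A(u,v)=F'(v)+G(2v-u,u)$ therefore satisfies

$$A(u,v)=A_*+R''(0)(v,\cdot)+S(u-v,\cdot)+O(\|u\|^2+\|v\|^2). \tag{7}$$

Now use $\Phi(u,v)=A(u,v)^+\big(A(u,v)v-R(v)\big)$, the Taylor expansion of $R$, the identity $S(v,v)=0$, and $A(u,v)^+=A_*^++O(\|u\|+\|v\|)$. In the analytic case all these expressions are holomorphic, since $A^+$ is formed with the transpose. □

Fix $\rho<1$ so small that on $U=\{\|u\|<\rho,\ \|v\|<\rho\}$

$$\|\Phi(u,v)\|\le C\|v\|(\|u\|+\|v\|)\le\tfrac12\|v\|. \tag{8}$$

Orbits starting in $U$ remain there. For analytic problems $U$ denotes the domain in $\mathbb C^{2n}$, and each $e_k$ is a holomorphic function of $(e_{-1},e_0)\in U$.

**Lemma 2.** *Suppose that $G$ has no triangle. Then every subspace $V\ne0$ contains a vector $u\neq0$ with $S(V,u)=S(V,V)$. In particular,*

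$$\dim S(V,V)<\dim V.$$

*Moreover, when $r\ge3$, the absence of a triangle is equivalent to a representation $S(u,v)=\ell(u)Bv-\ell(v)Bu$ with a linear form $\ell$ and a matrix $B$.*

*Proof.* Choose $u\in V\setminus\{0\}$ maximizing $b=\dim S(V,u)$. The case $b=0$ is trivial.

If $b\ge2$, then $S(u,v)$ and $S(w,u)$ are independent for a dense set of pairs $v,w\in V$. For these pairs $S(v,w)\in S(V,u)$, because there is no triangle. By continuity this holds for all pairs.

Let $b=1$, and suppose that $a=S(u_1,v_1)$ and $a'=S(u_2,v_2)$ are independent, with all arguments in $V$. Both $S(u_1,v_2)$ and $S(u_2,v_1)$ lie in $\mathbb Ra\cap\mathbb Ra'=0$. Then $S(V,u_1+u_2)$ contains $a$ and $a'$, a contradiction.

This proves the first assertion. The dimension bound follows from $S(u,u)=0$.

Now let $r\ge3$, and choose $u$ so that $B=S(u,\cdot)$ has rank $r$. Fix $v$ with $Bv\ne0$. Modulo $Bv$, the linear maps $S(v,\cdot)$ and $B$ take dependent values at every point, and the second has rank at least two. The first is therefore a constant multiple of the second. (The factors at $w$ and $w'$ agree with the factor at $w+w'$ whenever the images of $w,w'$ under the second map are independent.) Thus

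$$S(v,w)=c(v)Bw-\ell_v(w)Bv$$

with a linear form $\ell_v$. Skew-symmetry gives $\ell_v(w)=c(w)$ whenever $Bv,Bw$ are independent. So $c$ agrees with one linear form $\ell$ on a dense open set, and the representation follows by continuity.

Conversely, the representation implies $\ell(w)S(u,v)+\ell(u)S(v,w)+\ell(v)S(w,u)=0$. This excludes a triangle, since all three values of $S$ vanish if the three coefficients do. □

For the next lemma, let $P_0,\dots,P_d$ be nonzero orthogonal projections of $\mathbb R^n$ with sum $I$, extended complex-linearly. Let $1\le\gamma_i\le2$ and $t>1$. Put

$$\langle v\rangle=\max_i\|P_iv\|^{1/\gamma_i},\qquad M(u,v)=\max\{\langle u\rangle^t,\langle v\rangle\},\qquad M_k=M(e_{k-1},e_k).$$

For $\|v\|\le1$ we have $\|v\|/n\le\langle v\rangle\le\|v\|^{1/2}$.

**Lemma 3.** *Suppose that $\langle\Phi(u,v)\rangle\le CM(u,v)^t$ on $U$.*

(i) *The order is at least $t$.*

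(ii) *Let the problem be analytic, and suppose that $\max_E\|e_k\|\ge\exp(-Ct^k)$ for some compact $E\subset U$ and all large $k$. Then the exact order is $t$.*

(iii) *In the situation of* (ii)*, suppose also that for every $\eta>0$ there is $\eta'>0$ such that $\|v\|\le M(u,v)^{1+\eta}$ implies $\langle\Phi(u,v)\rangle\le CM(u,v)^{t+\eta'}$. Then* (5) *holds.*

*Proof.* There is $C_1\ge1$ with $C_1M_{k+1}\le(C_1M_k)^t$. Hence

$$h_k=t^{-k}\ln(C_1M_k)$$

is nonincreasing in $k$. Near the origin $h_0\le-\ln2$, which proves (i).

For (ii) we use two standard facts about a domain in $\mathbb C^N$ (see [8]).

- A decreasing limit of plurisubharmonic functions is plurisubharmonic or identically $-\infty$.
- A plurisubharmonic function that is not identically $-\infty$ is finite at Lebesgue-almost every point of $\mathbb R^N$ in the domain. For $N=1$ this holds because polar sets have zero length, and the general case follows by Fubini's theorem.

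Each $h_k$ is plurisubharmonic on $U$. If $h=\lim h_k$ were identically $-\infty$, Dini's theorem would give $\exp h_k\to0$ uniformly on $E$. This contradicts the hypothesis, since $\|e_k\|\le nM_k$.

Hence $h$ is finite at almost every real pair. At such a pair, (8) gives

$$\|e_k\|\ge M_{k+1}^2\ge C_1^{-2}\exp(2ht^{k+1})\qquad(k\ge0).$$

This proves (ii).

For (iii), take a pair with $-\infty<h<0$, so that $\ln M_k\sim ht^k$. Suppose that $\|e_k\|\le M_k^{1+\eta}$ for some $\eta>0$ and infinitely many $k$. For large such $k$, the hypothesis shows that both $\langle e_{k+1}\rangle$ and $\|e_{k+1}\|$ are at most $M_{k+1}^{1+\eta_1}$, with a fixed $\eta_1>0$. Applying the hypothesis again gives $M_{k+2}\le CM_{k+1}^{t+\eta_2}$ with a fixed $\eta_2>0$. This contradicts $\ln M_k\sim ht^k$. Together with $\|e_k\|\le nM_k$, we conclude that $\ln\|e_k\|\sim\ln M_k$. □

**Lemma 4.** *Let $T:\mathbb C^N\to\mathbb C^N$ and $f:\mathbb C^N\to\mathbb C^n$ be polynomial maps, and put $f_k=f\circ T^k$. Suppose that $f_N\not\equiv0$ and $\deg f_k\le Ct^k$, where $t>1$. Then for every closed ball $E$ of positive radius there is $C'$ such that*

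$$\max_E\|f_k\|\ge\exp(-C't^k)\qquad(k\ge N).$$

*Proof.* Let $X_k$ be the Zariski closure of $T^k(\mathbb C^N)$. These varieties are irreducible and decreasing, and $X_{k+1}$ is the closure of $T(X_k)$. Thus one equality $X_{k+1}=X_k$ forces all later ones, while a strict inclusion lowers the dimension. Hence $X_{N+1}=X_N$.

By Chevalley's theorem, $T^{N+1}(\mathbb C^N)$ contains a nonempty Zariski open subset of $X_N$. Its preimage under $T^N$ is nonempty and open. This preimage is covered by the closed sets $(T^N)^{-1}\big(T^{N+1}(\{\|z\|\le j\})\big)$, $j=1,2,\dots$. By Baire's theorem there are closed balls $E',E''$ of positive radius with $T^N(E')\subseteq T^{N+1}(E'')$. Consequently,

$$\max_{E'}\|f_k\|\le\max_{E''}\|f_{k+1}\|\qquad(k\ge N).$$

By Bernstein's inequality, enlarging a ball by a factor $s\ge1$ increases the maximum of a polynomial of degree $\nu$ by at most the factor $s^\nu$. So the maxima over two fixed balls differ by a factor at most $C^\nu$. It follows that

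$$\ln\max_E\|f_{k+1}\|\ge\ln\max_E\|f_k\|-Ct^k.$$

Summing over $k$ completes the proof. □

The first theorem decides when the order drops all the way to $\varphi$. Define polynomial maps of $(u,v)$ by

$$W_{-1}=u,\qquad W_0=v,\qquad W_{k+1}=K(W_{k-1},W_k).$$

**Theorem 1.** *Under* (H) *the order is at least $\varphi$. Moreover:*

(a) *if $W_{2n}\equiv0$, the order is at least $(\varphi^{2n+1}+2-\varphi)^{1/(2n+1)}>\varphi$;*

(b) *if $W_{2n}\not\equiv0$ and the problem is analytic, the exact order is $\varphi$ and* (5) *holds.*

*Proof.* Take $\langle v\rangle=\|v\|$, $t=\varphi$ and $M=M(u,v)$. By (8), $\|\Phi(u,v)\|\le C\|v\|M^{1/\varphi}$. Since $1+1/\varphi=\varphi$, the main hypothesis of Lemma 3 and the additional hypothesis in (iii) both hold. In particular, the order is at least $\varphi$.

(a) Start from $(u,v)$ and put $\varepsilon=2-\varphi$. For each fixed $j$, both $e_j$ and $W_j$ are $O(M^{\varphi^j})$. By (6), for $j\ge0$,

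$$e_{j+1}-W_{j+1}=K(e_{j-1}-W_{j-1},e_j)+K(W_{j-1},e_j-W_j)+O(M^{2\varphi^j}).$$

Since $2\varphi^j\ge\varphi^{j+1}+\varepsilon$, induction gives $e_j-W_j=O(M^{\varphi^j+\varepsilon})$.

If $W_{2n}\equiv0$, then also $W_{2n+1}\equiv0$. Starting from $(e_{k-1},e_k)$, we obtain

$$M_{k+2n+1}\le CM_k^{\varphi^{2n+1}+\varepsilon}.$$

Iterating this inequality, and using (8) for the intermediate steps, proves (a).

(b) Let $\nu_{-1}=2$, $\nu_0=3$ and $\nu_{k+1}=\nu_k+\nu_{k-1}$. Both $2\nu_k$ and $\nu_k+2\nu_{k-1}$ exceed $\nu_{k+1}$. Hence (6) and induction give

$$e_k(\lambda^2u,\lambda^3v)=\lambda^{\nu_k}W_k(u,v)+O(\lambda^{\nu_k+1})\qquad(\lambda\to0).$$

Let $E\subset U$ be a closed ball centred at the origin. Cauchy's inequality on $|\lambda|=1$ yields

$$\max_E\|e_k\|\ge\max_E\|W_k\|.$$

We have $W_k=f\circ T^k$ with $T(u,v)=(v,K(u,v))$ and $f(u,v)=v$, and $\deg W_k\le C\varphi^k$. Lemma 4 with $N=2n$ gives $\max_E\|W_k\|\ge\exp(-C\varphi^k)$ for $k\ge2n$. Lemma 3 now applies. □

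The intermediate orders come from the derived series of the multiplication $K$, that is, the decreasing sequence of subspaces

$$V_0=\mathbb R^n,\qquad V_{i+1}=K(V_i,V_i).$$

**Theorem 2.** *Assume* (H)*, and let $V_d\ne0=V_{d+1}$. Then the order is at least $t_d$.*

*Suppose also that the problem is analytic, $d\ge1$, $V_d=\mathbb Rw$, and*

$$L^dQ(w)\ne0,\qquad\text{where } Lv=K(v,w). \tag{9}$$

*Then the exact order is $t_d$ and* (5) *holds.*

*Proof.* Put $t=t_d$ and $\gamma_i=\psi_i(t)$. Then

$$2>\gamma_0>\dots>\gamma_d=1,\qquad t\gamma_0=2,\qquad t\gamma_i=1+\gamma_{i-1}/t\quad(1\le i\le d).$$

Let $P_i$ be the orthogonal projection onto $V_i\cap V_{i+1}^\perp$, and write $M=M(u,v)$. We have $\|P_au\|\le M^{\gamma_a/t}$ and $\|P_bv\|\le M^{\gamma_b}$.

If $d=0$, then $K=0$, and (6) gives $\|\Phi\|\le CM^2$. The assertion follows from Lemma 3(i). From now on let $d\ge1$.

*Step 1. Leading terms.* Since $K(P_au,P_bv)\in V_{\min(a,b)+1}$, its $P_i$-component vanishes unless $\min(a,b)\le i-1$. Its norm is $O(M^{\gamma_a/t+\gamma_b})$.

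- If $a\le i-1$, the exponent is at least $\gamma_{i-1}/t+1=t\gamma_i$, with equality only for $(a,b)=(i-1,d)$.
- If $b\le i-1$, the exponent is at least $1/t+\gamma_{i-1}$, which exceeds $t\gamma_i$ because $\gamma_{i-1}>1$.

The term $Q(v)$ is $O(M^2)$, and $2>t\gamma_i$ for $i\ge1$. Also $Q(v)-Q(P_dv)=O(M^{1+\gamma_{d-1}})$. The remainder in (6) is $O(M^{1+2/t})$, and $1+2/t>2$. Thus, for some $\varepsilon>0$,

$$\begin{aligned}P_0\Phi(u,v)&=P_0Q(P_dv)+O(M^{t\gamma_0+\varepsilon}),\\ P_i\Phi(u,v)&=P_iK(P_{i-1}u,P_dv)+O(M^{t\gamma_i+\varepsilon}),\qquad1\le i\le d.\end{aligned} \tag{10}$$

In particular,

$$\|P_i\Phi(u,v)\|\le C\big(\|v\|M^{t\gamma_i-1}+M^{t\gamma_i+\varepsilon}\big)\qquad(0\le i\le d).$$

This verifies the main hypothesis of Lemma 3 and the additional hypothesis in (iii). So the order is at least $t$. For the remaining assertions it suffices to find one orbit with $\|e_k\|\ge\exp(-Ct^k)$.

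*Step 2. A slow orbit.* Since $w\in V_i$ for $i\le d$, we have $LV_i\subseteq V_{i+1}$. Define linear forms $\xi_i$ by

$$L^{d-i}P_iv=\xi_i(v)w.$$

For $v\in V_i$ this gives $L^{d-i}v=\xi_i(v)w$. Also $P_dv=\xi_d(v)w$. Write $L^dQ(w)=\kappa w$, where $\kappa\ne0$ by (9). Then (10) yields

$$\begin{aligned}\xi_0(e_{k+1})&=\kappa\,\xi_d(e_k)^2+O(M_k^{t\gamma_0+\varepsilon}),\\ \xi_i(e_{k+1})&=\xi_d(e_k)\,\xi_{i-1}(e_{k-1})+O(M_k^{t\gamma_i+\varepsilon}),\qquad1\le i\le d.\end{aligned} \tag{11}$$

No $\xi_i$ is zero, because $\xi_i(L^iQ(w))=\kappa$. Choose $c_i$ in the range of $P_i$ with $\xi_i(c_i)=1$. For small $\sigma>0$, start from

$$e_{-1}=\sum_i\sigma^{\gamma_i/t}c_i,\qquad e_0=\sum_i\sigma^{\gamma_i}c_i.$$

The proof of Lemma 3 gives $M_k\le(C_2\sigma)^{t^k}$, with $C_2\ge1$ independent of $\sigma$.

Put $\theta=\frac12\min\{1,|\kappa|\}$, $\mu_0=\sigma$ and $\mu_{k+1}=\theta\mu_k^t$. Since $1/(t-1)<2$, we have $\mu_k\ge(\theta^2\sigma)^{t^k}$. We claim that

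$$|\xi_i(e_k)|\ge\mu_k^{\gamma_i},\qquad|\xi_i(e_{k-1})|\ge\mu_k^{\gamma_i/t}\qquad(0\le i\le d). \tag{12}$$

This holds for $k=0$. Assume it for some $k$. The leading term for $\xi_i(e_{k+1})$ in (11) has modulus at least $2\theta\mu_k^{t\gamma_i}$. Since $t\gamma_i\le2$, the remainder is at most

$$C\mu_k^{t\gamma_i}\big[(C_2/\theta^2)^2(C_2\sigma)^\varepsilon\big]^{t^k}\le\theta\mu_k^{t\gamma_i},$$

provided that $\sigma$ is small enough, independently of $k$. Hence

$$|\xi_i(e_{k+1})|\ge\theta\mu_k^{t\gamma_i}\ge\mu_{k+1}^{\gamma_i},\qquad |\xi_i(e_k)|\ge\mu_k^{\gamma_i}\ge\mu_{k+1}^{\gamma_i/t}.$$

This proves (12). Therefore $\|e_k\|\ge\|w\|(\theta^2\sigma)^{t^k}$, and Lemma 3 applies with $E$ consisting of this starting pair. □

We can now answer the question posed in the Introduction.

**Theorem 3.** *Let $G$ be $C^3$ near $x^*$.*

(a) *For every $F$ satisfying* (H)*, the method* (2), (4) *has order at least $p(G)$.*

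(b) *Let $G$ be analytic near $x^*$. There is a nonzero polynomial $\Delta$ in the entries of $F'(x^*)$ and $F''(x^*)$, depending only on $G$, with the following property. For every analytic $F$ satisfying* (H) *and $\Delta\ne0$, the exact order is $p(G)$. If $p(G)<2$, then* (5) *holds as well.*

*The polynomial $\Delta$ does not become identically zero when the mixed second derivatives of $F$ are fixed at arbitrary values.*

*Proof.* (a) If $G$ has a triangle, apply Theorem 1. Otherwise $\dim V_1\le r$, and by Lemma 2 the dimension of $V_i$ drops at every step until it is zero. Thus

$$\dim V_i\le r+1-i\qquad(1\le i\le r+1). \tag{13}$$

Theorem 2 applies with some $d\le r$, and $t_d\ge t_r$.

(b) In each of three cases we exhibit a quantity whose nonvanishing implies the assertion. Up to a power of $\det(A_*^TA_*)$, this quantity is polynomial in $F'(0)$ and $F''(0)$. We show that it is nonzero for some choice of $F'(0)$ and of the pure derivatives $\partial_j^2F(0)$, whatever the mixed ones are. The numerator of a suitable scalar component then serves as $\Delta$. (In Case 3, the component can be chosen independently of the mixed derivatives, as will be seen.) Note that a suitable $F'(0)$ makes $A_*$ any prescribed matrix of rank $n$.

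*Case 1: $G$ has a triangle $u,v,w$.* These vectors are independent, since the values of $S$ on a plane span at most a line. Choose $A_*$ of rank $n$ with

$$A_*w=S(u,v),\qquad A_*u=S(v,w),\qquad A_*v=S(w,u).$$

Then the vectors $W_k(u,v)$ run periodically through $u,v,w$. So $W_{2n}(u,v)$ is not identically zero as a function of $A_*$. Wherever it is nonzero, Theorem 1(b) applies.

*Case 2: there is no triangle and $r\ge1$.* By Lemma 2 there are $u_0,\dots,u_r$ such that the $r$ vectors $S(u_i,u_r)$, $0\le i<r$, are independent. Applying $S(\cdot,u_r)$ to a linear relation shows that $u_0,\dots,u_r$ are independent.

For any $A_*$ of rank $n$, define vectors $w^i_j\in V_i$ by

$$w^0_j=u_j,\qquad w^{i+1}_j=K(w^i_{j-1},w^i_r)\quad(i<j\le r).$$

Put $w=w^r_r$ and consider $L^rQ(w)$, where $L=K(\cdot,w)$. If this vector is nonzero, then $w\ne0$. By (13) we then have $V_r=\mathbb Rw$ and $V_{r+1}=0$, so Theorem 2 applies with $d=r$.

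Now choose $A_*$ of rank $n$ with $A_*u_{i+1}=S(u_i,u_r)$ for $0\le i<r$. Then $K(u_i,u_r)=u_{i+1}$, so $w^i_j=u_j$ and $w=u_r$. Take $j$ with $u_r^{(j)}\ne0$, and choose $\partial_j^2F(0)$ so that $Q(u_r)=u_0$. Then $L^rQ(w)=u_r\ne0$.

*Case 3: $r=0$.* By (7), $A(u,0)=A_*+Z(u)+O(\|u\|^3)$, where the matrix $Z(u)$ is quadratic in $u$ and depends only on $G$. We have

$$\Phi(u,0)=0,\qquad\partial_v\Phi(u,0)=A(u,0)^+\big(A(u,0)-A_*\big).$$

Give $u$ weight one and $v$ weight two. By these identities and (6), the Taylor series of $\Phi$ equals $Q(v)+A_*^+Z(u)v$ plus terms of weight at least five. Define

$$\widetilde W_{-1}=u,\qquad\widetilde W_0=v,\qquad\widetilde W_{k+1}=Q(\widetilde W_k)+A_*^+Z(\widetilde W_{k-1})\widetilde W_k.$$

By induction, $\deg\widetilde W_k\le2^{k+1}$ and

$$e_k(\lambda u,\lambda^2v)=\lambda^{2^{k+1}}\widetilde W_k(u,v)+O(\lambda^{2^{k+1}+1}).$$

Suppose that $\widetilde W_{2n}\not\equiv0$. As in Theorem 1(b), Cauchy's inequality and Lemma 4 give $\max_E\|e_k\|\ge\exp(-C2^k)$ for large $k$. Lemma 3, with $\langle v\rangle=\|v\|$ and $t=2$, then gives exact order two.

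Let $Q_0(v)=\big((v^{(1)})^2,\dots,(v^{(n)})^2\big)^T$. Adding $sA_*Q_0$ to $F$ changes only its pure second derivatives, and replaces $Q$ by $Q+sQ_0$. By induction, $\widetilde W_k$ is then a polynomial in $s$ of degree $2^k-1$, whose leading coefficient is the $k$-th iterate of $Q_0$ at $v$. Hence the first component of $\widetilde W_{2n}$ at $u=0$, $v=(1,\dots,1)^T$ is nonzero for large $s$. □

**Corollary 1.** *Let $G$ be analytic near $x^*$. The order is at least two for all $F$ satisfying* (H) *if and only if all mixed second derivatives of $G$ vanish at $x^*$. For generic analytic $F$, in the sense of Theorem* 3*, the exact order is*

- *$2$, if $n=1$;*
- *$t_1\approx1.6956$, if $n=2$ and $g_{12}\ne0$;*
- *$\varphi$, if $n\ge3$ and $g_{ij},g_{jl},g_{il}$ are independent for some distinct $i,j,l$.*

*Proof.* We have $p(G)=2$ exactly when $r=0$. For $n=2$ we have $r\le1$, so there is no triangle. In the last case three coordinate vectors form a triangle. □

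With $F=0$, the iteration (2) is the derivative-free Kurchatov method, so Theorems 1 and 2 cover that method too. The generic statement also carries over.

**Corollary 2.** *Let $G$ be analytic near $x^*$ with $G(x^*)=0$, and let*

$$R(x)=G(x)+\sum_{j=1}^n\Big(y_j\,(x-x^*)^{(j)}+z_j\,\big((x-x^*)^{(j)}\big)^2\Big),\qquad y_j,z_j\in\mathbb R^m.$$

*For almost every choice of the vectors $y_j,z_j$, the Kurchatov method, with $A_k=R(2x_k-x_{k-1},x_{k-1})$ given by* (4)*, has exact order $p(G)$ at $x^*$.*

*Proof.* The function $F=R-G$ satisfies $F(2x-y,y)=F'(x)$, so the method coincides with (2). Apply Theorem 3 with the mixed second derivatives of $F$ fixed at zero. □

## 2 Numerical results

We check the hypotheses of the theorems on three examples. Let $b_1,\dots,b_n$ be the coordinate vectors.

**Example 1.** Let $m=n\ge2$, $x^*=0$ and

$$F(x)=x+(x^{(n)})^2b_1,\qquad G(x)=x^{(n)}\sum_{i=1}^{n-1}x^{(i)}b_{i+1}.$$

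Here $K(b_i,b_n)=-b_{i+1}$ and $K(b_i,b_j)=0$ for $i,j<n$. Hence $V_i=\operatorname{span}\{b_{i+1},\dots,b_n\}$. Since $Q(b_n)=b_1$, condition (9) holds with $d=n-1$. The exact order is $t_{n-1}$, so every number $t_d$ with $d\ge1$ occurs for a quadratic system.

For $n=2$ and $x_k=(\alpha_k,\beta_k)$, the iteration is

$$\beta_{k+1}=\frac{\alpha_k\beta_{k-1}-\alpha_{k-1}\beta_k+\alpha_k\beta_k-\beta_{k-1}\beta_k^2}{1+2\alpha_k-\alpha_{k-1}-2\beta_k\beta_{k-1}},\qquad\alpha_{k+1}=\beta_k^2-2\beta_k\beta_{k+1}.$$

Table 1 lists rounded values for $x_{-1}=(0.1,0.2)$ and $x_0=(0.01,0.1)$. The quotients oscillate about $t_1\approx1.6956$.

| $k$ | $\lVert e_k\rVert$ | $\ln\lVert e_k\rVert/\ln\lVert e_{k-1}\rVert$ |
|---|---|---|
| 5 | $8.3\cdot10^{-15}$ | 1.665 |
| 6 | $2.0\cdot10^{-24}$ | 1.684 |
| 7 | $2.5\cdot10^{-41}$ | 1.713 |
| 8 | $1.7\cdot10^{-69}$ | 1.693 |
| 9 | $6.9\cdot10^{-117}$ | 1.689 |
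| 10 | $4.3\cdot10^{-198}$ | 1.699 |

Table 1. Errors in Example 1 for $n=2$.

**Example 2.** Let $m=n=3$ and

$$G(x)=\big(x^{(2)}x^{(3)},\ x^{(1)}x^{(3)},\ x^{(1)}x^{(2)}\big)^T.$$

Let $F$ be any analytic function with $F(0)=0$ and $F'(0)=I$. Up to sign, the vectors $W_k(b_1,b_2)$ run periodically through $b_1,b_2,b_3$. By Theorem 1 the exact order is $\varphi$.

**Example 3.** For $m=n=2$ and $g_{12}\ne0$, we have $d=1$ and may take $w=A_*^{-1}g_{12}$. Condition (9) then says that $R''(x^*)(w,w)$ is not parallel to $g_{12}$.

Consider the test system used in [1, 2]:

$$3\alpha^2\beta+\beta^2-1+|\alpha-1|=0,\qquad\alpha^4+\alpha\beta^3-1+|\beta|=0,$$

with solution $x^*\approx(0.894655,\,0.327827)$. If $G$ consists of the two absolute values, then $r=0$ and the order is at least two.

If the whole residual is treated by differences, then $g_{12}\approx(5.368,\,0.322)^T$. Rescaling $w$ to $w\approx(1,-2.583)^T$, we find $R''(x^*)(w,w)\approx(-12.4,\,19.7)^T$. This is not parallel to $g_{12}$, so the Kurchatov method has exact order $t_1$. The two methods compared in [1] on this system therefore have different orders when (4) is used.

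## 3 Conclusions

At a $C^3$ zero residual solution of full rank, the Gauss-Newton-Kurchatov method with coordinatewise divided differences has order at least $p(G)$. For analytic data and generic $F$, this is the order for almost every nearby starting pair. Special choices of $F$ may give faster convergence. Nonzero residuals and kinks at the solution are not covered.

The choice of decomposition thus affects the order. Keeping all terms that couple different unknowns in $F$ preserves order two. A single coupled equation in $G$ generically lowers it to $t_1$. A triangle generically lowers it to the golden ratio, which the corresponding secant-type method already guarantees with one evaluation of $G$ fewer per step.

## References

[1] Argyros I.K., Shakhno S. *Local convergence analysis of the Gauss-Newton-Kurchatov method*. arXiv:1906.03505, 2019.

[2] Cătinaş E. *On some iterative methods for solving nonlinear equations*. Rev. Anal. Numér. Théor. Approx. 1994, **23** (1), 47–53.

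[3] Ezquerro J.A., Grau A., Grau-Sánchez M., Hernández M.Á. *On the efficiency of two variants of Kurchatov's method for solving nonlinear systems*. Numer. Algorithms 2013, **64** (4), 685–698.

[4] Freeman N. *Böttcher-type potential for the secant map*. arXiv:2508.05847, 2025.

[5] Grau-Sánchez M., Noguera M., Amat S. *On the approximation of derivatives using divided difference operators preserving the local convergence order of iterative methods*. J. Comput. Appl. Math. 2013, **237** (1), 363–372.

[6] Hernández-Verón M.A., Hueso J.L., Martínez E. *Influence of symmetric first-order divided differences on Secant-like methods*. Carpathian J. Math. 2024, **40** (1), 47–64.

[7] Hubbard J.H., Papadopol P. *Superattractive fixed points in $\mathbb C^n$*. Indiana Univ. Math. J. 1994, **43** (1), 321–365.

[8] Klimek M. Pluripotential theory. Clarendon Press, Oxford, 1991.

[9] Kurchatov V.A. *On a method of linear interpolation for the solution of functional equations*. Soviet Math. Dokl. 1971, **12**, 835–838.

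[10] Shakhno S.M. *Gauss-Newton-Kurchatov method for solving nonlinear least squares problems*. J. Math. Sci. 2020, **247** (1), 58–72.

[11] Shakhno S.M., Yarmola H.P. *Local convergence of the Gauss-Newton-Kurchatov method under generalized Lipschitz conditions*. Carpathian Math. Publ. 2021, **13** (2), 305–314.

[12] Sibony N. *Dynamique des applications rationnelles de $\mathbb P^k$*. In: Dynamique et géométrie complexes, Panor. Synthèses **8**, Soc. Math. France, Paris, 1999, 97–185.
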